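# Finding a Group Element from Predictions of Its Action: Self-Reproducing Hypotheses, Proper Learning, and Diffie–Hellman for Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a finite group $G$ act on an exponentially large set $\Omega$. A learner may be able to predict the values $gx$ of an unknown $g\in G$ without knowing which element it is predicting. We show that, for polynomial-size quantum circuits and every finite group, prediction can be turned into exact identification.

With membership queries, weak distribution-free prediction, improper PAC learning, proper PAC learning and exact identification of $g$ are all equivalent. For a transitive action no queries are needed: any predictor that is noticeably more often right than wrong on uniform examples yields an algorithm that identifies $g$ from such examples. For a primitive action, any inverse-polynomial accuracy suffices. For a regular action of any finite group, the discrete logarithm problem reduces to solving the computational Diffie–Hellman problem noticeably more than half the time. Reductions of this last kind were known for abelian groups.

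The proofs train a learner on composites of its own hypotheses. This makes the hypotheses into a copy of the group, which we decode using the classification of finite simple groups. Quantum computation is needed unless discrete logarithms are classically easy. The queries in the first result are needed unless graph isomorphism is quantumly easy.

## 1 Introduction

One can know a symmetry in two ways: one can apply it to any point, or one can say which element of the group it is. The first kind of knowledge looks much cheaper. Let an exponent $e$ act on $\mathbb F_p^\times$ by $x\mapsto\zeta^ex$, where $\zeta$ is a primitive root. One example reveals $\zeta^e$, and with it the whole map. Finding $e$ is the discrete logarithm problem.

Learning theory draws the same distinction between improper and proper learning, and for general classes the divide is real. Three-term DNF formulas are efficiently learnable, but learning them properly is NP-hard (Pitt and Valiant, 1988). The same holds for decision trees with membership queries (Bshouty, 1995; Koch, Strassle and Tan, 2023). We ask whether a symmetry can behave in this way.

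**Learning a symmetry efficiently.** Li (2026) studies the class $\{x\mapsto gx: g\in G\}$ and proves that improper learning has essentially no statistical advantage there: on nondegenerate classes, any consistent group element attains the optimal rate. Li also notes that the Schreier–Sims algorithm finds such an element in time polynomial in $|\Omega|$. When a group acts on vectors, graphs, codes or elliptic curves, however, $\Omega$ is exponentially large. An improper learner might then be far faster than any algorithm that finds $g$.

**Hypotheses that reproduce themselves.** In a group class, the composite of two targets is another target. So a learner can be trained on the composite of two of its own hypotheses, and the result obeys the same size bound as each of them. Once errors are removed, this can be repeated. The hypotheses then form a group in which we can multiply, although we do not know the names of its elements. We prove that a quantum computer can recover those names.

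### 1.1 Our results

Group elements and points are $n$-bit strings. *Efficient* means computable by quantum circuits of size $\operatorname{poly}(n)$. The circuits are non-uniform: they may use classical advice about the action and the given learner, but none about the target. The *advantage* of a predictor is its probability of being right minus its probability of being wrong. It may also abstain.

**1. With queries, efficient learning is exact identification (Theorem 5.1).** Suppose that under every distribution some efficient learner with membership queries has advantage $1/\operatorname{poly}(n)$. Then an efficient algorithm finds, from membership queries alone, an element that agrees with $g$ on all of $\Omega$. The given learners may query in superposition and may output quantum states as hypotheses. In particular, improper and proper PAC learning with queries coincide for every finite group action.

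**2. For transitive actions, random examples suffice (Theorem 5.2).** A predictor with advantage $1/\operatorname{poly}(n)$ on uniform examples yields an algorithm that identifies $g$ from uniform examples. If the action is primitive, the predictor need only be right with probability $1/\operatorname{poly}(n)$, however often it is wrong.

**3. Diffie–Hellman and discrete logarithms (Theorem 6.1).** Let any finite group act regularly, with base point $x_0$. If $abx_0$ can be computed from $ax_0$ and $bx_0$ with advantage $1/\operatorname{poly}(n)$, then $g$ can be computed efficiently from the single point $gx_0$.

**4. Limits (Proposition 5.3).** A classical version of any of these results would give small classical circuits for discrete logarithms. Equality of proper and improper PAC learning without queries would give small quantum circuits for graph isomorphism.

### 1.2 Related work

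**Cryptographic group actions.** The closest work concerns abelian groups. Galbraith, Panny, Smith and Vercauteren (2021) observe that a perfect Diffie–Hellman oracle makes an abelian torsor into a group, to which Shor's algorithm applies. Our strategy descends from theirs. Montgomery and Zhandry (2022) allow any non-negligible success probability, and Galbraith, Lai and Montgomery (2024) simplify that reduction. We remove commutativity, and we allow point stabilizers, many examples and queries. For abelian regular actions, the theorem of Montgomery and Zhandry tolerates more wrong answers than ours. The prediction task in Theorem 5.2 is the one behind weak unpredictability (Alamati, De Feo, Montgomery and Patranabis, 2020).

**Learning as a subroutine.** Impagliazzo and Wigderson (2001) use repeated learning to keep recursively built circuits small. We also use random self-correction (Blum, Luby and Rubinfeld, 1993), the minimax form of boosting (Freund and Schapire, 1996), and the fact that a quantum state can be reused after an almost deterministic measurement (Aaronson, 2005).

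**Quantum algorithms for groups.** Watrous (2001) builds uniform superpositions along a subgroup chain of a solvable group, and our decoder follows that plan. Extensions to groups with small nonabelian composition factors appear in Ivanyos, Magniez and Santha (2003) and in Das, Kumar, Samant and Thakkar (2026). Le Gall, Nishimura and Thakkar (2025) verify the order of any black-box group from a classical certificate. We need a decoder for all finite groups that accepts quantum states as encodings.

Our step for groups of Lie type is related to the hidden Borel subgroup algorithms of Denney, Moore and Russell (2010) and Ivanyos (2011). In characteristic two, and for the Ree groups, it uses a theorem of Friedl, Ivanyos, Magniez, Santha and Sen (2014). Otherwise it cancels the central characters of two states. That device comes from work on Heisenberg and class-two groups (Bacon, 2008; Ivanyos, Sanselme and Santha, 2008).

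**Organization.** Section 2 fixes the model. Section 3 turns hypotheses into a group, and Section 4 decodes it. Sections 5 and 6 contain the main theorems, and Section 7 lists open problems. Appendix A states the external results, and Appendices B–E give the proofs.

## 2 Preliminaries

### 2.1 Effective actions

An *effective action* is a family, indexed by $n$, of finite groups $G$ acting on sets $\Omega$. Elements and points are $n$-bit strings, and the product, the inverse and the action have circuits of size $\operatorname{poly}(n)$. Thus $|G|,|\Omega|\le2^n$. Quantum circuits use a fixed finite universal gate set.

Let $\Gamma$ be the permutation group that $G$ induces on $\Omega$, and let $\bar g\in\Gamma$ be the image of $g$. We call $g$ a *name* of $\bar g$. An algorithm *identifies* the target if, for every $g$, it outputs a name of $\bar g$ with probability at least $1-2^{-n}$.

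A *base* is a set of points whose pointwise stabilizer in $\Gamma$ is trivial. Some base has at most $n$ points, since each new point can be chosen to shrink the stabilizer by a factor of at least two. A transitive action is *primitive* if it preserves no nontrivial partition, and *regular* if its point stabilizers are trivial.

### 2.2 Learners

A *query learner* is a pair $(\mathsf L,\mathsf P)$ of circuits. The circuit $\mathsf L$ may apply the oracle $|x,w\rangle\mapsto|x,w\oplus gx\rangle$ to superpositions of points $x\in\Omega$. It outputs a *hypothesis*, which may be a quantum state. The circuit $\mathsf P$ has no oracle. It receives the hypothesis and a point $x$, and outputs a string or abstains.

The *score* is $1$ if the output is $gx$, $0$ for an abstention, and $-1$ otherwise. The *advantage* under a distribution $D$ is the expected score for uniform $g$ and $x\sim D$. The *accuracy* is the probability of score $1$. Accuracy $\frac12+\gamma$ gives advantage at least $2\gamma$.

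An *example predictor* receives $(x_1,gx_1),\dots,(x_m,gx_m)$ and $x$, where $m\ge1$ and $g,x_1,\dots,x_m,x$ are independent and uniform. It is scored in the same way.

PAC learning has its usual distribution-free meaning, with classical examples and circuit size $\operatorname{poly}(n,1/\varepsilon,1/\delta)$. It is *proper* if the hypothesis is an element of $G$.

## 3 The hypotheses of an exact learner form a group

An *exact learner* consists of one query learner of size $\operatorname{poly}(n,t)$ for each $t$, which outputs $gx$ with probability at least $1-2^{-t}$ for every $g$ and every $x$. Its hypothesis need not contain a name of the target.

**Definition 3.1 (Encoding).** An *encoding* of a quotient $\Gamma$ of $G$ is an orthonormal family of states $(|\psi_y\rangle)_{y\in\Gamma}$, together with unitary gates that act as

$$\text{(E1)}\quad |g\rangle|0\rangle\mapsto|g\rangle|\psi_{\bar g}\rangle,\qquad\qquad \text{(E2)}\quad |\psi_y\rangle|\psi_z\rangle\mapsto|\psi_y\rangle|\psi_{yz}\rangle .$$

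We allow the inverses and controlled versions of these gates.

**Proposition 3.2 (Self-reproduction).** *Suppose an effective action has an exact learner. For every $t$ there is an encoding of $\Gamma$ whose gates are implemented within error $2^{-t}$ by circuits of size $\operatorname{poly}(n,t)$. A further circuit of this size converts a hypothesis for $g$ into $|\psi_{\bar g}\rangle$ within error $2^{-t}$. None of these circuits queries the target.*

The proof is in Appendix B.

**Idea of the proof.** Run the learner without measuring or discarding anything. Its final state depends only on the permutation it was trained on. Evaluating that permutation barely disturbs the state, so the state can serve as the oracle for another run of the learner. Two such states give an oracle for a product.

**Why it is true.** For a linear action, a learner can query a basis and output a matrix. Training it on the composite of two hypotheses gives the product matrix. After $n$ squarings we hold a single matrix for $g^{2^n}$, whereas direct composition would give a circuit of exponential size.

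**Takeaway.** An exact learner supplies a multiplication algorithm for its own hypotheses.

## 4 Decoding an encoded group

**Theorem 4.1 (Decoding).** *Let $G$ be a finite group with $n$-bit elements and efficient operations, and let $\Gamma$ be a quotient of $G$. There is a circuit of size $\operatorname{poly}(n)$, using the gates (E1) and (E2), with the following property. For every encoding of $\Gamma$ and every $y\in\Gamma$, it maps $|\psi_y\rangle$ to a name of $y$ with probability at least $1-2^{-3n}$.*

The proof is in Appendix C. Substituting the gates of Proposition 3.2, with $t$ a large multiple of $n$, gives the form we use.

**Corollary 4.2.** *If an effective action has an exact learner, then a name of the target can be computed efficiently from one of its hypotheses, with failure probability at most $2^{-2n}$ and no further queries.*

**Idea of the proof.** For $C\subseteq\Gamma$ write $|C\rangle=|C|^{-1/2}\sum_{y\in C}|\psi_y\rangle$. We show that every nontrivial $K\le\Gamma$ has a proper subgroup $H$ such that copies of $|H\rangle$ let us locate any $y\in K$ among the cosets of $H$. The answer is deterministic, so the copies can be recovered afterwards. They can then be used to turn other copies of $|H\rangle$ into $|K\rangle$. As a result, the costs add along a subgroup chain instead of multiplying.

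We choose $H$ by looking at a simple quotient of $K$. The main case is a quotient of Lie type, where every proper subgroup may have exponential index. There we use a parabolic subgroup. Its coset space is covered by a few cells, and on each cell a nilpotent group of bounded class acts regularly.

**Why it is true.** Take $\mathrm{PSL}(2,q)$ with $q$ odd, acting on the projective line. The unknown coset is a point $c\in\mathbb F_q$, and diagonal matrices move it to the points $a^2c$. Measuring a character of the translation group produces states with the quadratic phases $a^2c$ and $-a'^2c$. Now measure $b=a-a'$. The remaining phase $(2ab-b^2)c$ is linear in $a$, and a Fourier transform returns $2bc$.

**Takeaway.** With advice about the group, a quantum computer that can multiply encoded elements can also name them.

## 5 Prediction implies identification

**Theorem 5.1 (Learning with queries).** *For every effective action, the following are equivalent.*

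- *(a) There is a polynomial $s$ such that, for every distribution $D$ on $\Omega$, some query learner of size at most $s(n)$ has advantage at least $1/s(n)$ under $D$.*
- *(b) The class $\{x\mapsto gx\}$ is efficiently PAC learnable with membership queries.*
- *(c) The class is efficiently and properly PAC learnable with membership queries.*
- *(d) The target can be identified efficiently from membership queries alone.*

*If the given learners make only classical queries, so does the algorithm in (d). If the learner in (b) makes no membership queries, the algorithm in (d) reads the target on one fixed set of $\operatorname{poly}(n)$ points.*

The last sentence is a computational form of Li's inequality between the teaching and DS dimensions of a group class. An efficient PAC learner guarantees a small teaching set from which the target can be reconstructed efficiently.

**Theorem 5.2 (Learning from random examples).** *Consider a transitive effective action with an efficient example predictor, and let $\gamma=1/\operatorname{poly}(n)$. Suppose that either*

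- *(a) the predictor has advantage at least $\gamma$; or*
- *(b) the action is primitive, and the predictor has accuracy at least $\gamma$ and outputs only points of $\Omega$ or abstains.*

*Then the target can be identified efficiently from uniform random examples.*

The condition on outputs in (b) costs nothing when membership in $\Omega$ can be tested. Both proofs are in Appendix D.

**Idea of the proofs.** Applying a random known element to all labels turns any target into a uniform one. So the performance of a learner at a point can be made independent of the target. To make it good at every point, we use the minimax theorem in Theorem 5.1 and transitivity in Theorem 5.2. Majority voting then gives an exact learner, and Corollary 4.2 applies.

When the accuracy is small, voting fails and we use the set of frequent answers. This set is an equivariant function of the right answer. Its fibers form an invariant partition with small parts, and primitivity forces the parts to be single points.

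**Proposition 5.3 (Limits).**

- *(a) If Theorem 5.1, 5.2 or 6.1 holds for classical circuits, then discrete logarithms modulo any $n$-bit prime have classical circuits of size $\operatorname{poly}(n)$.*
- *(b) If efficient PAC learning without queries implies efficient proper PAC learning without queries for all effective actions, then graph isomorphism is in $\mathsf{BQP}/\mathrm{poly}$.*

*Proof.* (a) The action of $\mathbb Z/(p-1)$ on $\mathbb F_p^\times$ in Section 1 is regular, and one example allows perfect classical prediction. Anyone who knows $\zeta^e$ can simulate examples and queries, and identification returns $e$.

(b) Let $S_d$ act on graphs with $d$ vertices, viewed as vectors over $\mathbb F_2$. The action is linear, so Gaussian elimination is an efficient improper PAC learner. Given isomorphic graphs $X$ and $Y$, put all the probability on $X$ and label it $Y$. A proper learner must return an isomorphism. ∎

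**Takeaway.** Given queries, or uniform examples of a transitive action, improper learning of a symmetry is at most polynomially cheaper than finding it.

## 6 One example: Diffie–Hellman and discrete logarithms

Let $G$ act regularly, fix $x_0\in\Omega$, and write $[g]=gx_0$. The computational Diffie–Hellman problem asks for $[ac]$ given $[a]$ and $[c]$. This is prediction of the target $a$ from the single example $(x_0,[a])$. The discrete logarithm problem asks for $g$ given $[g]$.

**Theorem 6.1.** *Consider a regular effective action of arbitrary finite groups. Suppose an efficient circuit computes $[ac]$ from $[a]$ and $[c]$ with advantage $\gamma=1/\operatorname{poly}(n)$, for independent uniform $a,c\in G$. Then an efficient circuit computes every $g$ from $[g]$, with probability at least $1-2^{-n}$.*

The converse is immediate. The proof is in Appendix E.

**Idea of the proof.** We can randomize $a$ by acting on the left. We cannot randomize $c$ in the same way, because the correction would fall between the two factors. However, the circuit works for a dense set of values of $c$. That set generates a subgroup of small index, using short words. We obtain exact multiplication in this subgroup, decode it, and try every coset.

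**Takeaway.** The quantum equivalence of the two problems does not depend on commutativity.

## 7 Discussion and open problems

Li's statistical results rest on the fact that version spaces are cosets. Ours rest on the fact that the class is closed under composition. Three questions remain.

**1. Small accuracy without primitivity.** A weak predictor determines labels up to small blocks. Retraining it may require exact labels, so our argument stops there. Does Theorem 6.1 hold with accuracy $1/\operatorname{poly}(n)$ in place of advantage, as it does for abelian groups?

**2. Finding the teaching set.** The minimax step in Theorem 5.1 is not constructive. For which actions can the fixed query set be found efficiently from the learner?

**3. Agnostic learning.** Does an efficient improper agnostic learner for a transitive action yield a proper one under the uniform distribution?

## A External results used in the proofs

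**Fact A.1 (Clean computation; Bennett, Bernstein, Brassard and Vazirani, 1997).** *Let $\xi_1,\dots,\xi_M$ be orthonormal states. Suppose a circuit outputs the string $f(i)$ on input $\xi_i$ with probability at least $1-\eta$. Running it unitarily, copying its output and running it backwards implements $\xi_i\otimes|w\rangle\mapsto\xi_i\otimes|w\oplus f(i)\rangle$ within error $2\sqrt{M\eta}$ on the span of these inputs.*

The error is at most $2\sqrt\eta$ for each $i$, and Cauchy–Schwarz gives the stated bound. We always have $M=2^{O(n)}$.

A unitary within $\eta$ of an isometry on a subspace is within $O(\eta)$ of a unitary that equals the isometry there. Errors add over gates. We therefore analyze circuits with exact gates, and implement each gate with sufficiently small exponential error.

**Fact A.2 (Shor, 1997; Kitaev, 1995; Babai, 1991).** *The following can be done within error $2^{-t}$, in time polynomial in $t$ and the input length: Fourier transforms over products of cyclic groups; discrete logarithms in finite fields; and uniform sampling from a black-box group given by generators.*

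Consequently, given an efficient controlled unitary action of a finite vector space, phase estimation performs the projective measurement onto its character eigenspaces.

**Fact A.3 (Friedl et al., 2014, Theorem 4.16).** *Let $U$ be a solvable black-box group with unique encoding, of bounded exponent and bounded derived length. Let $U$ permute an orthonormal family of states, through an oracle $|u\rangle|\xi\rangle\mapsto|u\rangle|u\xi\rangle$. Given polynomially many copies of two states $\xi_0,\xi_1$ in one orbit, a polynomial-time quantum algorithm finds $u$ with $u\xi_0=\xi_1$, with probability at least $2/3$.*

**Fact A.4 (Classification; see Gorenstein, Lyons and Solomon, 1998).** *With finitely many exceptions, every nonabelian finite simple group is alternating or has the form $\mathbf G^\sigma/Z(\mathbf G^\sigma)$. Here $\mathbf G$ is a simply connected simple algebraic group over $\overline{\mathbb F}_p$, and $\sigma$ is a Steinberg endomorphism.*

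We call the latter groups *of Lie type*. For their root subgroups, Chevalley's commutator formula, Lang's theorem and the Bruhat decomposition, see Malle and Testerman (2011).

## B Proofs for Section 3: self-reproduction

*Proof of Proposition 3.2.* Take the exact learner $(\mathsf L,\mathsf P)$ with error $2^{-t'}$. Defer all measurements in $\mathsf L$, keep all its registers, and append queries at the points of a base. This gives a unitary oracle circuit $W^y$. Put
$$|\psi_y\rangle=W^y|0\rangle\qquad(y\in\Gamma).$$
Distinct elements of $\Gamma$ differ on the base, so these states are orthonormal.

Apply Fact A.1 to $\mathsf P$ and the at most $4^n$ inputs $|\psi_y\rangle|x\rangle$. We obtain, within error $2^{n+1-t'/2}$, the map
$$|\psi_y\rangle|x,w\rangle\mapsto|\psi_y\rangle|x,w\oplus yx\rangle.\tag{B.1}$$
So one copy of $|\psi_y\rangle$ simulates the oracle for $y$ and is left unchanged.

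For (E1), run $W$ and answer its queries from the name $g$.

For (E2), first note that $|\psi_y\rangle|\psi_z\rangle$ simulates the oracle for $yz$: compute $zx$, add $y(zx)$ to the answer register, and uncompute $zx$. Running $W$ with this oracle gives
$$|\psi_y\rangle|\psi_z\rangle|0\rangle\mapsto|\psi_y\rangle|\psi_z\rangle|\psi_{yz}\rangle.\tag{B.2}$$
Taking $z=1$ copies an encoded element. Since $y^{-1}=y^{|G|-1}$, repeated squaring produces $|\psi_{y^{-1}}\rangle$ with $O(n)$ uses of (B.2). Together with $|\psi_{yz}\rangle$, this state simulates the oracle for $z$. Run $W$ backwards with that oracle to erase $|\psi_z\rangle$. Then uncompute the powers of $y$ and swap registers. This is (E2).

For the conversion, let $|\varphi\rangle$ be a purification of a hypothesis produced from the actual target. The circuit $\mathsf P$ touches only the hypothesis register. So Fact A.1, applied to the inputs $|\varphi\rangle|x\rangle$, gives (B.1) with $|\varphi\rangle$ in place of $|\psi_{\bar g}\rangle$, without access to the purifying system. Run $W$ with this simulated oracle.

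Each construction uses (B.1) only $\operatorname{poly}(n,t')$ times. Taking $t'=C(n+t)$ with $C$ large makes every error at most $2^{-t}$. ∎

## C Proofs for Section 4: decoding

### C.1 Cells in groups of Lie type

**Lemma C.1.** *Let $S$ be a simple group of Lie type in characteristic $p$. There are subgroups $Q$ and $U\ne1$ with $U\cap Q=1$, and elements $n_1,\dots,n_s$ with $s=O(\log|S|)$, such that $S=\bigcup_i n_iUQ$. Moreover, one of the following holds.*

- *(i) We have $p\le3$, and $U$ is a $p$-group whose exponent and derived length are bounded by absolute constants.*
- *(ii) For some odd $q$, we have $U=V\times\mathbb F_q$ with the product*
$$(v,c)(v',c')=(v+v',\,c+c'+\beta(v,v')),$$
*where $V$ is an $\mathbb F_q$-space and $\beta$ is an alternating bilinear form. There is a homomorphism $a\mapsto\delta_a$ from $\mathbb F_q^\times$ to $Q$ with $\delta_a(v,c)\delta_a^{-1}=(av,a^2c)$.*

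*Proof.* We work in $\mathbf G^\sigma$. Its center will lie in $Q$, so all statements pass to $S$. Fix a $\sigma$-stable maximal torus $\mathbf T$ in a $\sigma$-stable Borel subgroup with unipotent radical $\mathbf N$. Let $\mathbf B^-$ be the opposite Borel subgroup, $\Phi$ the root system and $\mathcal W$ the Weyl group.

In the Bruhat decomposition with respect to $\mathbf B^-$, every element of $\mathbf G^\sigma$ has the form $un_wb$. Here $w\in\mathcal W^\sigma$ has a $\sigma$-fixed representative $n_w$, while $n_w^{-1}un_w\in\mathbf N^\sigma$ and $b\in(\mathbf B^-)^\sigma$. Hence
$$\mathbf G^\sigma=\bigcup_{w\in\mathcal W^\sigma}n_w\,\mathbf N^\sigma(\mathbf B^-)^\sigma.\tag{C.1}$$

For the Suzuki and Ree groups take $U=\mathbf N^\sigma$ and $Q=(\mathbf B^-)^\sigma$. The Weyl group has bounded order, and $U$ is unitriangular of bounded dimension in characteristic $2$ or $3$. This gives (i).

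In all other cases $\sigma$ is a $q$-power Frobenius map composed with a diagram symmetry that preserves root lengths. This symmetry fixes the highest root $\theta$. So $\delta_a=\theta^\vee(a)$ satisfies $\sigma(\delta_a)=\delta_{a^q}$.

Give a root $\alpha$ the weight $\langle\alpha,\theta^\vee\rangle$. The roots $\pm\theta$ have weights $\pm2$, and all others have weight $0$ or $\pm1$. Let $\mathbf U$ be generated by the root subgroups of positive weight. Let $\mathbf Q$ be generated by $\mathbf T$ and the remaining root subgroups, and let $\mathbf L$ be its Levi subgroup, corresponding to weight zero. Put $U=\mathbf U^\sigma$ and $Q=\mathbf Q^\sigma$.

Then $U\cap Q=1$ and $\mathbf N^\sigma=U(\mathbf N\cap\mathbf L)^\sigma$. By (C.1), the sets $n_wUQ$ cover the group. Such a set depends only on $w\theta$. Indeed, the stabilizer of $\theta$ in $\mathcal W$ is the Weyl group of $\mathbf L$, and $\mathbf L^\sigma\le Q$ normalizes $U$. Since $|S|\ge q^{|\Phi|/2}$, we get $s\le|\Phi|\le2\log_2|S|$.

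By the commutator formula, the root subgroup $\mathbf U_\theta$ is central in $\mathbf U$, the quotient $\mathbf V=\mathbf U/\mathbf U_\theta$ is a vector group, and the commutator map $\mathbf V\times\mathbf V\to\mathbf U_\theta$ is bilinear. If $p=2$, then $U$ has exponent at most $4$ and derived length at most $2$, which gives (i).

Let $p$ be odd. Scale the parameter of $\mathbf U_\theta$ so that $Z=\mathbf U_\theta^\sigma$ is $\mathbb F_q$. Lang's theorem gives $U/Z=\mathbf V^\sigma=:V$. The element $\delta_a$ acts as the scalar $a$ on $\mathbf V$ and as $a^2$ on $\mathbf U_\theta$. In particular, $V$ is an $\mathbb F_q$-space.

The element $\delta_{-1}$ inverts $V$ and centralizes $Z$, and $|Z|$ is odd. So each coset $v\in U/Z$ contains exactly one element $r(v)$ that $\delta_{-1}$ inverts. By uniqueness, $\delta_ar(v)\delta_a^{-1}=r(av)$.

Write $r(v)r(v')=r(v+v')z$ with $z\in Z$. Conjugating by $\delta_{-1}$ and inverting gives $r(v')r(v)=r(v+v')z^{-1}$. So $z^2$ is the commutator. The coordinates $(v,c)\mapsto r(v)c$ now give (ii), with $\beta$ equal to half the commutator map. ∎

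### C.2 Finding a point in a cell

**Lemma C.2.** *Let $U$ be as in Lemma C.1(ii), and let $|x,e\rangle$, for $(x,e)\in U$, be orthonormal states. Suppose we can apply left multiplication by $U$ and the dilations $\delta_a|x,e\rangle=|ax,a^2e\rangle$, both under quantum control. Then an unknown $(v,c)\in U$ can be found in time $\operatorname{poly}(\log|U|)$, with probability at least $2/3$, from copies of*
$$\Psi=q^{-1/2}\sum_{a\in\mathbb F_q}|a\rangle|av,a^2c\rangle.$$

We do not assume that the coordinates of $|x,e\rangle$ can be read.

*Proof.* Let $\chi(e)=\exp(2\pi i\operatorname{Tr}(e)/p)$, and define
$$|x;\ell\rangle=q^{-1/2}\sum_e\chi(-\ell e)|x,e\rangle .$$
Direct substitution gives
$$(w,e)|x;\ell\rangle=\chi\big(\ell(e+\beta(w,x))\big)|x+w;\ell\rangle,\qquad \delta_d|x;\ell\rangle=|dx;\ell d^{-2}\rangle.\tag{C.2}$$

*Step 1 (choose the central character).* Measure the character of the subgroup $\{(0,e)\}$ on $\Psi$. The outcome $\ell$ is uniform, and the state becomes
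$$\Psi_\ell=q^{-1/2}\sum_a\chi(\ell a^2c)|a\rangle|av;\ell\rangle .$$
Applying $a\mapsto ad$ to the first register and $\delta_d$ to the second turns $\Psi_\ell$ into $\Psi_{\ell d^{-2}}$. For either choice of sign, $\pm\ell$ is a nonzero square with probability $(q-1)/2q\ge1/3$. So we can prepare $\Psi_1$ and $\Psi_{-1}$.

*Step 2 (linearize the phase).* In $\Psi_1\otimes\Psi_{-1}$, with first registers $a$ and $a'$, replace $a'$ by $b=a-a'$ and measure it. The outcome is uniform. Up to a global phase, the remaining state is
$$q^{-1/2}\sum_a\chi(2abc)\,|a\rangle\,|av;1\rangle|(a-b)v;-1\rangle.\tag{C.3}$$

*Step 3 (disentangle).* Let $R(w)$ apply $(w,0)$ to both of the last two registers. Their central characters cancel, so $R$ is a representation of the abelian group $V$ on the span of the states $|x;1\rangle|x';-1\rangle$. Put $\xi=|0;1\rangle|-bv;-1\rangle$. By (C.2),
$$R(w)\xi=\chi(b\beta(w,v))\,|w;1\rangle|w-bv;-1\rangle .$$
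Since $\beta(av,v)=0$, the state (C.3) equals $q^{-1/2}\sum_a\chi(2abc)|a\rangle R(av)\xi$.

The vectors $R(w)\xi$ are orthonormal. Hence $\xi=|V|^{-1/2}\sum_{\lambda\in V^*}\xi_\lambda$, where the $\xi_\lambda$ are unit vectors with $R(w)\xi_\lambda=\chi(\lambda(w))\xi_\lambda$. Measure the character of $R$. The outcome $\lambda$ is uniform and independent of $b$, and the state becomes
$$q^{-1/2}\sum_a\chi\big(a(2bc+\lambda(v))\big)|a\rangle\otimes\xi_\lambda .$$
An inverse Fourier transform returns $2bc+\lambda(v)$.

As $q$ is odd, this is the value at $(v,c)$ of a known, uniformly random linear functional. After $O(1+\dim V)$ attempts, the functionals span the dual space with probability at least $2/3$. Gaussian elimination then finds $(v,c)$. ∎

### C.3 Charts

Fix an encoding of $\Gamma$. Its gates let us copy encoded elements and multiply on the left by encoded or named elements. Left multiplication by $y$ sends $|C\rangle$ to $|yC\rangle$.

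A *chart* for $H<K\le\Gamma$ consists of three things.

1. A product $J$ of integer intervals, with $\log|J|\le\operatorname{poly}(n)$.
2. A map $\tau:J\to K$, with efficiently computable names, such that each left coset of $H$ contains $\tau(j)$ for at least one and at most $\operatorname{poly}(n)$ indices $j$.
3. An efficient *locator*. It receives $|\psi_y\rangle$ with $y\in K$, and polynomially many copies of $|H\rangle$. It outputs a list in which each $j$ with $y\in\tau(j)H$ appears with probability at least $1/2$.

**Lemma C.3.** *Every nontrivial $K\le\Gamma$ has a proper subgroup $H$ with a chart. The polynomial bounds do not depend on $K$.*

*Proof.* Let $M$ be a maximal normal subgroup of $K$, and put $S=K/M$. We use Fact A.4.

*Cyclic quotient.* Let $|S|=p$. Take $H=M$, $J=\{0,\dots,p-1\}$ and $\tau(j)=u^j$ for a fixed $u\in K\setminus H$. If $y\in u^jH$, then
$$y^au^b|H\rangle=|u^{aj+b}H\rangle .$$
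Fourier sampling over $(a,b)\in(\mathbb Z/p)^2$ gives $(\lambda j,\lambda)$ for uniform $\lambda$. This determines $j$ whenever $\lambda\ne0$.

*Alternating or exceptional quotient.* If $S=A_d$, let $H$ be the preimage of $A_{d-1}$. Its index is $d\le\log_2|S|\le n$. If $S$ is one of the finitely many exceptions, take $H=M$. In both cases $\tau$ lists a transversal, and the locator outputs all of $J$.

*Quotient of Lie type.* Apply Lemma C.1, and let $H$ be the preimage of $Q$. The states $|yH\rangle$ form an orthonormal family indexed by $S/Q$. The group $M$ fixes each of them, so an element of $S$ can be applied through any of its lifts. Let $J$ consist of the pairs $(i,u)$, with $u\in U$ written in coordinates, and let $\tau(i,u)$ be a lift of $n_iu$. Each coset has between $1$ and $s$ indices.

We check that names of lifts can be computed. In case (i), $S$ has a faithful representation over $\mathbb F_p$ of dimension polynomial in $\log|S|$, obtained from the adjoint representation. In a suitable basis $U$ is unitriangular, which gives it a unique encoding. Order the entries by their distance from the diagonal. This yields a subnormal series of $U$ with factors of order $p$. It therefore yields elements $u_1,\dots,u_r$ such that each $u\in U$ is uniquely $u_1^{e_1}\cdots u_r^{e_r}$ with $0\le e_i<p$. The exponents are found by clearing entries in order. The advice names a lift of each $u_i$.

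In case (ii), fix $\mathbb F_p$-bases $(v_i)$ of $V$ and $(c_j)$ of $\mathbb F_q$. Each $(v,c)$ is a product of powers of the elements $(v_i,0)$ and $(0,c_j)$, with exponents computable from $\beta$. Each $\delta_a$ is a power of one fixed dilation, and Fact A.2 finds the exponent. The advice names lifts of these generators. In both cases it also names lifts of the $n_i$.

The locator treats each $i$ in turn. Suppose that $n_i^{-1}yH=uH$ with $u\in U$, where lifts are understood.

- In case (i), prepare copies of $|n_i^{-1}yH\rangle$ and apply Fact A.3 to $|H\rangle$ and this state. It returns $u$, because $U\cap Q=1$.
- In case (ii), write $u=(v,c)$ and $|x,e\rangle=|(x,e)H\rangle$. Since $\delta_a\in Q$, the dilations act as Lemma C.2 requires. Start from $q^{-1/2}\sum_a|a\rangle|H\rangle$, and apply $\delta_an_i^{-1}y$ to the second register when $a\ne0$. The result is $\Psi$, so Lemma C.2 finds $u$.

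If $n_i^{-1}yH$ is outside the cell, the run is stopped at its time bound, and its output is harmless. ∎

### C.4 Climbing the chain

*Proof of Theorem 4.1.* Fix a chart for $H<K$ and a precision parameter $t$. For $y\in K$, let $\iota(y)$ be the least $j$ with $y\in\tau(j)H$.

*Step 1 (compute $\iota$ without consuming states).* Repeat the locator $\operatorname{poly}(n,t)$ times and merge the lists. Test each candidate $j$ by a Hadamard test of $\tau(j)^{-1}y$ on $|H\rangle$. The test accepts with probability $1$ if $y\in\tau(j)H$. Otherwise it accepts with probability $1/2$, because distinct coset states are orthogonal. After repeating these tests, we know $\iota(y)$ except with probability $2^{-n-2t-2}$.

Let $k=\operatorname{poly}(n,t)$ bound the number of copies of $|H\rangle$ used. Fact A.1 gives, within error $2^{-t}$, the map
$$|\psi_y\rangle|H\rangle^{\otimes k}|w\rangle\mapsto|\psi_y\rangle|H\rangle^{\otimes k}|w\oplus\iota(y)\rangle.\tag{C.4}$$

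*Step 2 (turn one more copy of $|H\rangle$ into $|K\rangle$).* The set $I=\iota(K)$ indexes a transversal and has density at least $1/\operatorname{poly}(n)$ in $J$. An index $j$ lies in $I$ exactly when $\iota(\tau(j))=j$, and (E1) and (C.4) compute this bit cleanly. Prepare the uniform superposition over $J$ and measure the bit. Except with probability $2^{-t}$, one of $\operatorname{poly}(n,t)$ attempts yields the uniform superposition over $I$.

Apply $\tau(j)$ to the extra copy of $|H\rangle$, obtaining
$$|I|^{-1/2}\sum_{j\in I}|j\rangle|\tau(j)H\rangle .$$
Every $y\in\tau(j)H$ has $\iota(y)=j$. So (C.4) erases the first register and leaves $|K\rangle$. The other $k$ copies are unchanged.

*Step 3 (ascend).* Repeated use of Lemma C.3 gives a chain $1=H_0<H_1<\dots<H_r=\Gamma$ with $r\le n$ and a chart at every step. Prepare $rk$ copies of $|H_0\rangle=|\psi_1\rangle$. At level $i$, set aside $k$ copies of $|H_i\rangle$ and use them to convert all the others into $|H_{i+1}\rangle$. After at most $r^2k$ conversions, we hold $k$ copies of $|H_i\rangle$ for every $i<r$.

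*Step 4 (descend).* Given $|\psi_y\rangle$, use (C.4) at the top level to find $j$ with $\tau(j)^{-1}y\in H_{r-1}$. Replace $y$ by this element and continue down the chain. The product of the $r$ named transversal elements, in the order found, is a name of the original $y$.

There are $\operatorname{poly}(n,t)$ operations, each with error at most $2^{-t}$. Taking $t=Cn$ with $C$ large completes the proof. ∎

## D Proofs for Section 5: prediction implies identification

We use one observation repeatedly. If the sum of the scores of several runs is positive, then the right answer is the strict majority among the runs that do not abstain. For $N$ independent runs with average expected score at least $\gamma/2$, Hoeffding's inequality bounds the failure probability by $\exp(-N\gamma^2/8)$.

### D.1 Membership queries

*Proof of Theorem 5.1.* The implications (d)⇒(c)⇒(b) are immediate.

For (b)⇒(a), run the PAC learner with $\varepsilon=\delta=1/10$. Its advantage under $D$ exceeds $1/2$. By averaging, this remains true for some fixed choice of its training points. Store those points in the circuit and obtain their labels by queries.

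Now assume (a), and put $\gamma=1/s(n)$. There are finitely many query learners of size at most $s(n)$. For such a learner $A$, let $f(A,x)$ be its expected score at $x$ for a uniform target. By the minimax theorem, there is a distribution $\mu$ on these learners with
$$\mathbb E_{A\sim\mu}f(A,x)\ge\gamma\qquad\text{for every }x\in\Omega .$$

For $h\in G$, let $A_h$ run $A$ on the target $hg$ and apply $h^{-1}$ to its answer. If $h$ is uniform, so is $hg$. Hence, for every fixed pair $(g,x)$, the expected score of $A_h$ over $A\sim\mu$ and uniform $h$ is at least $\gamma$.

Draw $k=\lceil Cn/\gamma^2\rceil$ independent pairs $(A,h)$. By Hoeffding's inequality and a union bound over the at most $4^n$ pairs $(g,x)$, some choice has average expected score at least $\gamma/2$ at every $(g,x)$. Fix this choice.

Run each of these $k$ learners $t$ times, keep all the hypotheses, and predict by majority. The error is at most $2^{-t}$ for every $g$ and $x$. This is an exact learner, and Corollary 4.2 gives (d).

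The target is accessed only to answer the queries of the given learners. If all learners in (a) make classical queries, or all query fixed points, restrict the minimax argument to learners of that kind. This proves the last two assertions. ∎

### D.2 Random examples

*Proof of Theorem 5.2.* Let $A$ be the predictor. For $\omega=(x_1,\dots,x_m,h,h')\in\Omega^m\times G^2$, define $A_\omega$ as follows. Given the labels $gx_i$ and a point $x$, it runs $A$ on the examples $(h'x_i,hgx_i)$ and the point $h'x$. It then applies $h^{-1}$ to the answer.

Fix $(g,x)$ and let $\omega$ be uniform. The target $g^*=hgh'^{-1}$, the points $h'x_i$ and the point $x^*=h'x$ are independent and uniform. Transitivity is used for $x^*$. So $A$ receives exactly the distribution on which it is guaranteed to work.

Take $k=\lceil Cn/\gamma^4\rceil$ independent uniform $\omega_1,\dots,\omega_k$, and let $B$ be the list of their $km$ points. We show that, except with probability $2^{-3n}$, the sequence is *good* in the following sense. One fixed procedure computes $gx$ from $g|_B$ and $x$, for all $g$ and $x$, in time $\operatorname{poly}(n,t)$ and with error $2^{-t}$.

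*Case (a).* By Hoeffding's inequality and a union bound, the average expected score of the $A_{\omega_j}$ is at least $\gamma/2$ at every $(g,x)$. Run each of them $t$ times and take the majority.

*Case (b).* If $|\Omega|\le2/\gamma$, then $B$ contains every point with the required probability. So assume $|\Omega|>2/\gamma$.

Put $y=gx$ and condition on $g^*$, on the points $h'x_i$ and on $x^*$. Then $h'$ is uniform among the elements that send $x$ to $x^*$. So $h^{-1}=gh'^{-1}(g^*)^{-1}$ is uniform among the elements that send $g^*x^*$ to $y$. The probability that $A_\omega$ outputs $w$ is therefore a function $\kappa(y,w)$ of $y$ and $w$ alone, and
$$\kappa(uy,uw)=\kappa(y,w)\quad(u\in G),\qquad\kappa(y,y)\ge\gamma .$$

The multiset of values of $\kappa(y,\cdot)$ does not depend on $y$, and at most $4/\gamma$ of them are at least $\gamma/4$. Intervals of radius $\gamma^2/32$ around those values have total length at most $\gamma/4$. So some $\vartheta\in[\gamma/2,\gamma]$ is farther than $\gamma^2/32$ from every value. Put
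$$\Lambda(y)=\{w:\kappa(y,w)>\vartheta\}.$$
Then $y\in\Lambda(y)$, $|\Lambda(y)|\le2/\gamma$ and $\Lambda(uy)=u\Lambda(y)$.

The fibers of $\Lambda$ form an invariant partition of $\Omega$. The fiber of $y$ lies in $\Lambda(y)$, so it is a proper subset of $\Omega$. By primitivity, $\Lambda$ is injective.

Hoeffding's inequality and a union bound over the triples $(g,x,w)$ show that the average output probabilities of the $A_{\omega_j}$ are all within $\gamma^2/128$ of $\kappa(gx,w)$. A further $O((n+t)/\gamma^4)$ runs, with random $j$, estimate all these averages within $\gamma^2/128$. Thus we can compute $\Lambda(gx)$ from $g|_B$ and $x$.

The same procedure, with the labels of the identity, computes $\Lambda(w)$ for any given $w$. Output the unique $w\in\Lambda(gx)$ with $\Lambda(w)=\Lambda(gx)$. By injectivity it is $gx$.

*Conclusion in both cases.* Fix one good sequence, with point list $B_0$. Reading the target on $B_0$ is an exact learner. Given uniform random examples, draw the elements $h,h'$ to form a second sequence, which is good except with probability $2^{-3n}$. Use it to compute $g|_{B_0}$, and apply Corollary 4.2. ∎

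## E Proofs for Section 6: one example

**Lemma E.1.** *If a nonempty set $C$ generates a finite group $K$, then every element of $K$ is a product of at most $3|K|/|C|$ elements of $C$, without inverses.*

This is a standard bound for Cayley digraphs, and we include its proof.

*Proof.* In the digraph with arcs $k\to kc$, let $L_i$ be the set of vertices at distance $i$ from $1$, and let $d$ be the largest distance. All in-degrees and out-degrees equal $|C|$, so equally many arcs enter and leave each vertex set.

Fix $1\le i\le d$. At most $|L_{i-1}||L_i|$ arcs leave $L_0\cup\dots\cup L_{i-1}$, and at least $|L_i|(|C|-|L_i|-|L_{i+1}|)$ enter it. Hence $|L_{i-1}|+|L_i|+|L_{i+1}|\ge|C|$. Summing over $i$ gives $3|K|\ge d|C|$. ∎

*Proof of Theorem 6.1.* Let $A$ be the given circuit, and let $f(c)$ be its expected score for fixed $c$ and uniform $a$. We can perform two operations.

- Given $[c]$, we can estimate $f(c)$. Draw $h\in G$ and compare $A([h],[c])$ with $h[c]$.
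- If $f(c)\ge\gamma/4$, we can compute $[ac]$ from $[a]$ and $[c]$ for every $a$. Take the majority of $h^{-1}A(h[a],[c])$ over independent uniform $h$.

Both have failure probability $2^{-t}$ at cost $\operatorname{poly}(n,t)$.

Let $C=\{c:f(c)\ge\gamma/2\}$ and $K=\langle C\rangle$. Since $f\le1$ and its mean is at least $\gamma$, we have $|C|\ge\gamma|G|/2$. So $K$ has index at most $2/\gamma$.

A uniform translate $rC$, with $r\in K$, contains a given element of $K$ with probability at least $\gamma/2$. Hence some $O(n/\gamma)$ translates $r_jC$ cover $K$. By Lemma E.1, each $r_j$ is a product of at most $6/\gamma$ elements of $C$. The advice contains these words and a left transversal of $K$ in $G$.

Now let $[a]$ and $[c]$ be given, with $c\in K$. For each $j$, compute $[r_j^{-1}c]=r_j^{-1}[c]$ and estimate $f(r_j^{-1}c)$ within $\gamma/8$. Some estimate is at least $3\gamma/8$, and for any such $j$ the true value is at least $\gamma/4$. Multiply $[a]$ on the right by the letters of $r_j$ in turn, obtaining $[ar_j]$. Then multiply by $[r_j^{-1}c]$, obtaining $[ac]$.

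So multiplication on $\{[k]:k\in K\}$ is efficient with exponentially small error. So is inversion, by raising to the power $|K|-1$. By Fact A.1, the basis states $|\psi_k\rangle=|[k]\rangle$ form an efficiently implemented encoding of $K$. Gate (E1) is the action on $x_0$. Gate (E2) computes $[yz]$ and then erases $[z]$, using $z=y^{-1}(yz)$. Theorem 4.1 now recovers $k$ from $[k]$ for every $k\in K$.

Finally, given $[g]$, run this decoder on $u^{-1}[g]$ for each $u$ in the transversal. Accept an output $k$ if $ukx_0=[g]$. The run with $g\in uK$ succeeds with probability at least $1-2^{-n}$. Since the action is regular, any accepted answer satisfies $uk=g$. ∎
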